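\documentclass{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\cN{\mathcal{N}}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\oa{\bar a}
\def\ob{\bar b}
\def\ou{\bar u}
\def\oz{\bar z}
\def\co{{\rm co}\,}
\def\cone{{\rm cone}\,}
\def\dist{{\rm dist}}
\def\h{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\bf OPTIMAL CONTROL OF POLYHEDRAL SWEEPING PROCESSES\\
BEYOND THE SLATER CONDITION: CLOSURE, EXISTENCE, AND STABILITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
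We study free-endpoint optimal control problems for perturbed sweeping processes in $\R^n$ in which all normals and offsets of the moving polyhedron are controls. The existing theory assumes that the polyhedron keeps an interior point, although this is a property of the unknown control. We assume it only at the initial time and determine the $W^{1,2}\times L^2$-closure of the set of feasible processes. The sweeping law survives at the times when the polyhedron has an interior. At all other times the state moves freely within the polyhedron. This holds if the control rates are unconstrained, or are bounded by a constant $K$ that exceeds the size of the perturbation. For coercive costs of quadratic growth satisfying the usual convexity condition, the completed problem always has a solution. When the perturbation sets are convex, the original problem has a solution for all such costs if and only if $KT\le\rho$, where $T$ is the horizon and $\rho$ is the path distance from the initial polyhedron to the polyhedra of dimension $1,\ldots,n-1$. Existence fails already for two half-planes, a constant perturbation, and the kinetic energy as cost. For unconstrained rates we also prove that the Euler scheme converges to the completed problem for the above costs, describe all bounded discontinuous limits of trajectories, characterize the controls at which the trajectory is stable, and derive a new necessary optimality condition for smooth data.\\[1ex]
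{\em Key words.} Optimal control, Sweeping process, Slater condition, Existence of optimal solutions, Discrete approximation, Stability\\[1ex]
{\em AMS Subject Classifications}: 49J21; 49J45; 49J53; 49K21; 49M25

\section{Problem Formulation and Main Results}\label{intro}

The {\em sweeping process} of Moreau \cite{mor} describes a point pushed along by a moving convex set. This paper deals with its optimal control when the set is a polyhedron and the controller moves all the faces. Let $\mathbb S$ be the unit sphere of $\R^n$, let $W:=\mathbb S^m\times\R^m$, and for $w=(a,b)\in W$ put
\begin{equation*}
C(w):=\big\{x\in\R^n\;\big|\;\la a_i,x\ra\le b_i,\;i=1,\ldots,m\big\}.
\end{equation*}
We write $z=(x,w)=(x,a,b)$ and $C(t):=C(w(t))$. Problem $(P)$ is to
\begin{equation}\label{cost}
\mbox{minimize}\quad J[z,u]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,z(t),u(t),\dot z(t)\big)\,dt
\end{equation}
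over arcs $z(\cdot)\in W^{1,2}$ and measurable functions $u(\cdot)$ that obey the {\em sweeping law}
\begin{equation}\label{SP}
\dot x(t)\in g\big(x(t),u(t)\big)-N\big(x(t);C(t)\big)\quad\mbox{a.e. }t\in[0,T],
\end{equation}
where $N$ is the normal cone of convex analysis, together with the constraints
\begin{equation}\label{con}
z(0)=(x_0,w_0),\qquad w(t)\in W,\quad x(t)\in C(t),\quad u(t)\in U\quad\mbox{for all }t\in[0,T],
\end{equation}
\begin{equation}\label{rate}
\|\dot a_i(t)\|\le K,\quad|\dot b_i(t)|\le K\quad\mbox{a.e. }t\in[0,T],\;i=1,\ldots,m.
\end{equation}
Here $K\in(0,\infty]$, and $K=\infty$ means that the rates are unconstrained. Such pairs $(z,u)$ are called {\em feasible processes}.

Control of the moving set was introduced by Colombo, Henrion, Hoang, and Mordukhovich for a half-space \cite{chhm1}. They treated polyhedra in \cite{chhm3}, where well-posedness rests on the linear independence of the active normals (LICQ). Cao, Colombo, Mordukhovich, and Nguyen \cite{ccmn1} considered the general problem $(P)$ and studied its well-posedness, existence of minimizers, and discrete approximation under the weaker {\em Slater condition}
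\begin{equation}\label{slater}
{\rm int}\,C(t)\ne\emptyset\quad\mbox{for all }t\in[0,T].
\end{equation}
Their limiting optimality conditions followed in \cite{ccmn2}. Henrion, Jourani, and Mordukhovich \cite{hjm} showed that \eqref{slater} is equivalent to the uniform version stated in \cite{ccmn1}, and proved existence and H\"older stability of trajectories under it. It is also assumed for the free-time problems of \cite{cmnn}. Without it, a smooth control may generate no trajectory at all \cite[Example~2.3]{chhm3}.

Condition \eqref{slater} is not a hypothesis on the data of $(P)$. It concerns the unknown control, and it does not pass to the limit along a minimizing sequence. One therefore needs to know what these limits are, whether they solve $(P)$, and whether imposing \eqref{slater} changes the optimal value. To the best of our knowledge these questions have not been answered.

Call a nonempty polyhedron {\em solid} if it has an interior point and {\em thin} otherwise. A thin polyhedron that is not a single point is called {\em flat}. For $x\in C(w)$ define the {\em completed normal cone}
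\begin{equation*}
\cN(x,w):=\begin{cases}N\big(x;C(w)\big)&\mbox{if }C(w)\mbox{ is solid},\\ \R^n&\mbox{if }C(w)\mbox{ is thin},\end{cases}
\end{equation*}
and let $\cN(x,w):=\emptyset$ for $x\notin C(w)$. It differs from the normal cone exactly on flat polyhedra. A {\em generalized process} is a pair $(z,u)$, with $z\in W^{1,2}$ and $u$ measurable, that satisfies \eqref{con}, \eqref{rate}, and
\begin{equation}\label{GSP}
\dot x(t)\in g\big(x(t),u(t)\big)-\cN\big(z(t)\big)\quad\mbox{a.e. }t\in[0,T].
\end{equation}
The {\em completed problem} $(\bar P)$ is to minimize \eqref{cost} over generalized processes. Assuming that $g$ is Lipschitzian, $U$ is compact, and the initial polyhedron is solid, we prove the following.\\[1ex]
{\bf(i)} {\em Closure.} If $K=\infty$ or $\sup\|g\|<K$, then the generalized processes are exactly the limits of feasible ones. Each of them is a strong limit of Lipschitzian feasible processes satisfying \eqref{slater} and, for $t>0$, even LICQ (Theorem~\ref{closure}).\\[1ex]
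{\bf(ii)} {\em Existence.} For coercive costs of quadratic growth with the usual convexity, $(\bar P)$ has an optimal solution (Theorem~\ref{exist}). If the sets $g(x,U)$ are convex, then $(P)$ has one for all such costs if and only if $KT\le\rho$, where $\rho$ is the path distance from $C(w_0)$ to the flat polyhedra (Theorem~\ref{threshold}).\\[1ex]
{\bf(iii)} {\em Stability.} Let $K=\infty$. If no bound on $\dot x$ is imposed, then the state can be reset to any point of the polyhedron at every thin time. This describes all bounded limits of trajectories (Theorem~\ref{impulse}). The trajectory is stable at a given control if and only if no polyhedron $C(t)$ is flat (Theorem~\ref{stable}).\\[1ex]
{\bf(iv)} {\em Approximation and optimality.} Let $K=\infty$. For the costs in (ii), the Euler discretizations of $(P)$ converge to $(\bar P)$ (Theorem~\ref{euler}). For smooth data, local minimizers of $(P)$ satisfy an additional vector equation at thin times (Theorem~\ref{nec}).\\[1ex]
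All these results use the facts that every face is controlled and that the right endpoint is free.

The mechanism is that of a pair of scissors. In a thin polyhedron some convex combination $\sum\lm_ia_i$ of active normals vanishes. Hence
\begin{equation}\label{scissors}
d=\ve^{-1}\sum_i\lm_i(a_i+\ve d)\quad\mbox{for all }d\in\R^n\mbox{ and }\ve>0,
\end{equation}
so an arbitrarily small tilt of the faces produces any prescribed reaction.

Several ideas used below come from elsewhere. Adjusting the offsets so as to preserve the slacks is taken from the discrete approximations in \cite{ccmn1,chhm3}. The appearance of Fritz John points as limits of Karush--Kuhn--Tucker points is familiar in static parametric optimization \cite{jjt,kh}. The number $\rho$ is a relative of Renegar's distance to ill-posedness \cite{ren}. Stopping the clock in order to traverse a jump goes back to the graph completions of impulsive control \cite{br}.

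Section~\ref{prel} lists the assumptions and auxiliary facts. Section~\ref{clos} proves the closure theorem, and Section~\ref{exis} treats existence. Discrete approximations are studied in Section~\ref{disc}, stability in Section~\ref{stab}, and optimality conditions in Section~\ref{opt}. Section~\ref{exam} solves explicitly a quadratic problem whose infimum is not attained.

\section{Standing Assumptions and Preliminaries}\label{prel}

Measurable functions are always taken to be Borel. The first two assumptions are in force throughout the paper.\\[1ex]
{\bf(H1)} $U$ is a nonempty compact subset of a Euclidean space, and $g\colon\R^n\times U\to\R^n$ is Lipschitzian with constant $L$.\\[1ex]
{\bf(H2)} The polyhedron $C(w_0)$ is solid and contains $x_0$.\\[1ex]
The remaining ones are imposed only where they are named.\\[1ex]
{\bf(H3)} Either $K=\infty$, or $\gamma:=\sup\|g\|<K$.\\[1ex]
{\bf(H4)} The function $\varphi\colon\R^n\to\R$ is continuous and bounded from below. The integrand $\ell(t,z,u,v)$ is real-valued, measurable in $t$, and continuous in $(z,u,v)$. There are $c_0>0$ and a summable function $\beta_0$, and for each $R>0$ a constant $c_R$ and a summable function $\beta_R$, such that
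\begin{equation*}
c_0\|v\|^2-\beta_0(t)\le\ell(t,z,u,v)\le c_R\|v\|^2+\beta_R(t)\quad\mbox{whenever }\|z\|\le R,\;u\in U.
\end{equation*}
{\bf(H5)} With the convention $\min\emptyset=\infty$, the function
\begin{equation*}
\Lambda(t,z,y,v):=\min\big\{\ell(t,z,u,v)\;\big|\;u\in U,\;g(x,u)=y\big\}
\end{equation*}
is convex in $(y,v)$.\\[1ex]
Assumption (H3) says that the faces can outrun the perturbation. Under (H4), $J$ is continuous in the norm of $W^{1,2}\times L^2$ by the Vitali convergence theorem. Assumption (H5) holds if $g(x,U)$ is convex and $\ell$ is independent of $u$ and convex in $v$, as in \cite[Theorem~3.1]{ccmn1}. It also holds if $U$ is convex, $g$ is affine in $u$, and $\ell$ is convex in $(u,v)$.

For $x\in C(w)$ denote the {\em slacks} by $s_i:=b_i-\la a_i,x\ra$ and the active set by $I(z):=\{i\mid s_i=0\}$. Then $N(x;C(w))=\cone\{a_i\mid i\in I(z)\}$, where `cone' is the convex conic hull.

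\begin{lemma}[\bf Fritz John form of the completed cone]\label{FJ}
Let $x\in C(w)$. Then $C(w)$ is thin if and only if $0\in\co\{a_i\mid i\in I(z)\}$. Consequently, $\nu\in\cN(z)$ if and only if $\lm_0\nu=\sum_{i\in I(z)}\lm_ia_i$ with nonnegative multipliers $\lm_0,\lm_i$ that are not all zero.
\end{lemma}
{\bf Proof.} Since the normals are nonzero, $C(w)$ is solid if and only if some point satisfies all the inequalities strictly. This is equivalent to the existence of $e$ with $\la a_i,e\ra<0$ for all $i\in I(z)$. Gordan's alternative gives the first assertion. The second follows by separating the cases $\lm_0>0$ and $\lm_0=0$. \h

\medskip
Along a control with nonempty polyhedra, $S\subset[0,T]$ denotes the relatively open set of {\em solid times} and $D$ its compact complement, the set of {\em thin times}. We call $\nu:=g(x,u)-\dot x$ the {\em reaction}.

Let $x$ solve \eqref{SP} on $[t_0,t_1]$, and let $p$ be an absolutely continuous solution of $\dot p\in f(t)-N(p;C(t))$ with summable $f$. Monotonicity of the normal cone and Gronwall's lemma give
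\begin{equation}\label{comp}
\|x(t)-p(t)\|\le e^{L(t-t_0)}\Big(\|x(t_0)-p(t_0)\|+\int_{t_0}^t\|g(p,u)-f\|\,d\tau\Big).
\end{equation}
In particular, \eqref{comp} applies to every absolutely continuous selection $p(t)\in C(t)$ with $f:=\dot p$.

The next lemma is essentially known \cite{ccmn1,hjm}. We derive the form we need from the following case of \cite[Theorem~1]{et}. If $C(t)$ are nonempty closed convex sets and the Hausdorff distance between $C(t)$ and $C(t')$ is at most $|\int_t^{t'}\kappa|$ with a summable $\kappa\ge0$, then \eqref{SP} has a unique absolutely continuous solution from each initial point of the set, and $\|\nu\|\le\|g(x,u)\|+\kappa$ a.e.

\begin{lemma}[\bf solvability and stability on solid intervals]\label{solid}
Let $w\in W^{1,2}([t_0,t_1];W)$, and let $u\colon[t_0,t_1]\to U$ be measurable.

{\bf(i)} Suppose that all $C(t)$ are solid, or that they are nonempty and the normals are constant. Then \eqref{SP} has a unique $W^{1,2}$ solution from each point of $C(t_0)$.

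{\bf(ii)} Suppose that all $C(t)$ are solid. Let $x^k$ solve \eqref{SP} for controls $(w^k,u^k)$ such that $w^k\to w$ uniformly and $u^k\to u$ in $L^2$, and let $\{x^k(t_0)\}$ be bounded. Then
\begin{equation*}
\limsup_{k,l\to\infty}\|x^k-x^l\|_\infty\le e^{L(t_1-t_0)}\limsup_{k,l\to\infty}\|x^k(t_0)-x^l(t_0)\|.
\end{equation*}
\end{lemma}
{\bf Proof.} For constant normals, Hoffman's error bound \cite{hof} makes $C$ Hausdorff Lipschitzian in $b$, and the quoted theorem applies with $\kappa\in L^2$. In the solid case, after subdividing the interval, we may assume that a fixed ball $\B(y,r)$ lies in all $C(t)$, and in all $C(w^k(t))$ for large $k$.

A point $x\in C(t)\cap\B(y,R)$ violates the inequalities of $C(t')$ by at most $e:=c\|w(t)-w(t')\|$, where $c$ depends on $y$ and $R$. Then $x+\frac{e}{e+r}(y-x)\in C(t')\cap\B(y,R)$. So the quoted theorem applies to the truncated sets with $\kappa\in L^2$. By \eqref{comp} with $p\equiv y$, the truncation is inactive for large $R$. Uniqueness also follows from \eqref{comp}, and (i) is proved.

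For (ii), write $\nu^k=\sum_i\eta^k_ia^k_i$ with nonnegative coefficients supported on the active set. Then
\begin{equation*}
0\le r\sum_i\eta_i^k\le\la\nu^k,x^k-y\ra=\la g(x^k,u^k),x^k-y\ra-\frac12\frac d{dt}\|x^k-y\|^2.
\end{equation*}
Hence $\|x^k\|_\infty$ and $\int\sum_i\eta^k_i$ are bounded. Since $\la\nu^k,x^l-x^k\ra\le c\|w^k-w^l\|_\infty\sum_i\eta_i^k$, we get
\begin{equation*}
\frac12\frac d{dt}\|x^k-x^l\|^2\le L\|x^k-x^l\|^2+c\|u^k-u^l\|+c\|w^k-w^l\|_\infty\sum_i(\eta^k_i+\eta^l_i),
\end{equation*}
and Gronwall's lemma concludes the proof. \h

\begin{lemma}[\bf small changes of time]\label{time}
Let $\theta_k\colon[0,T]\to[0,T]$ be nondecreasing and Lipschitzian, with $\theta_k(0)=0$, $\dot\theta_k\to1$ in measure, and $\limsup\|\dot\theta_k\|_\infty\le1$. If $f_k\to f$ in $W^{1,2}$, then $f_k\circ\theta_k\to f$ in $W^{1,2}$. If $f$ is bounded and measurable, then $f\circ\theta_k\to f$ in $L^2$.
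\end{lemma}
{\bf Proof.} The functions $\theta_k$ tend uniformly to the identity, so $f_k\circ\theta_k\to f$ uniformly. A change of variables gives $\|(f_k\circ\theta_k)'\|^2_{L^2}\le\|\dot\theta_k\|_\infty\|\dot f_k\|^2_{L^2}$. Thus the derivatives converge weakly, their norms converge, and so they converge strongly. The second assertion is clear for continuous $f$. It follows in general by density and the bound
$\|f\circ\theta_k\|_{L^2}^2\le2\|f\|^2_{L^2}+\sup\|f\|^2\,{\rm meas}\{\dot\theta_k<1/2\}$. \h

\section{Closure of the Set of Feasible Processes}\label{clos}

We begin by showing that the completed law \eqref{GSP} is preserved under weak limits.

\begin{lemma}[\bf weak closedness]\label{weak}
Let measurable functions $\zeta^k\colon[0,T]\to\R^n\times W$ converge uniformly to a continuous function $z=(x,w)$. Let $\nu^k(t)\in\cN(\zeta^k(t))$ a.e., and let $\nu^k\to\nu$ weakly in $L^2$. Then $x(t)\in C(t)$ for all $t$, and $\nu(t)\in\cN(z(t))$ a.e.
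\end{lemma}
{\bf Proof.} Write $\zeta^k=(\xi^k,w^k)$. The inclusions $\xi^k(t)\in C(w^k(t))$ pass to the limit a.e., hence everywhere by continuity. Nothing more is required at thin times. Take a rational point $y$ and a compact interval on which $y\in{\rm int}\,C(t)$. For large $k$, the point $y$ is interior to $C(w^k(t))$ throughout this interval, so $\la\nu^k,y-\xi^k\ra\le0$ a.e.\ on it. In the limit $\la\nu,y-x\ra\le0$ a.e.\ on it. By countability, for a.e.\ $t\in S$ this inequality holds for all rational $y\in{\rm int}\,C(t)$. These points are dense in $C(t)$. \h

\medskip
Call a feasible process {\em regular} if $z$ is Lipschitzian and the active normals are linearly independent at every $t\in(0,T]$. By Lemma~\ref{FJ} and (H2), regular processes satisfy the Slater condition \eqref{slater}.

\begin{theorem}[\bf closure of the controlled sweeping process]\label{closure}
Assume {\rm(H3)}. For $\oz\in W^{1,2}$ and measurable $\ou\colon[0,T]\to U$ the following are equivalent:

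{\bf(a)} $(\oz,\ou)$ is a generalized process.

{\bf(b)} There are feasible processes with $z^k\to\oz$ weakly in $W^{1,2}$ and $u^k\to\ou$ strongly in $L^2$.

{\bf(c)} There are regular processes with $(z^k,u^k)\to(\oz,\ou)$ strongly in $W^{1,2}\times L^2$.
\end{theorem}
{\bf Proof.} Clearly (c) implies (b). Lemma~\ref{weak} and the convexity of the constraints \eqref{rate} show that (b) implies (a). Assume (a), and let $\bar s$ and $\bar\nu$ be the slacks and the reaction of $(\oz,\ou)$. We prove (c) in four steps, disregarding \eqref{rate} until the last one.\\[1ex]
{\bf Step~1:} {\em Building a process from normals, slacks, and a reaction.} Take $W^{1,2}$ functions $a(t)\in\mathbb S^m$ and $s(t)\in\R^m_+$ with the same initial values as $\oa$ and $\bar s$. Take $\nu\in L^2$ with $\nu(t)\in\cone\{a_i(t)\mid s_i(t)=0\}$ a.e. Define $x$ and $b$ by
\begin{equation}\label{build}
\dot x=g(x,\ou)-\nu,\quad x(0)=x_0,\qquad b_i:=\la a_i,x\ra+s_i.
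\end{equation}
Then $(x,a,b,\ou)$ satisfies \eqref{SP} and \eqref{con}, and its slacks are $s$. If $(a,s)\to(\oa,\bar s)$ in $W^{1,2}$ and $\nu\to\bar\nu$ in $L^2$, then $x\to\ox$ in $W^{1,2}$ by Gronwall's lemma. Also $b\to\ob$, since multiplication is continuous in $W^{1,2}$. It therefore suffices to approximate the triple $(\oa,\bar s,\bar\nu)$.\\[1ex]
{\bf Step~2:} {\em Tilting the faces.} Fix $\delta>0$ and a smooth function $d\colon[0,T]\to\R^n$ with $d(0)=0$ and $\|d-\bar\nu\|_{L^2}<\delta$. For small $\ve>0$ put
\begin{equation}\label{tilt}
a_i^\ve:=\frac{\oa_i+\ve d}{\|\oa_i+\ve d\|},\qquad\Gamma^\ve(t):=\cone\big\{a^\ve_i(t)\;\big|\;\bar s_i(t)=0\big\}.
\end{equation}
Then $a^\ve\to\oa$ in $W^{1,2}$ as $\ve\downarrow0$. Let $\nu^\ve(t)$ be the projection of $\bar\nu(t)$ onto $\Gamma^\ve(t)$. It is measurable, and $\|\nu^\ve-\bar\nu\|\le\|\bar\nu\|$ pointwise.

For $t\in D$, Lemma~\ref{FJ} and \eqref{scissors} give $d(t)\in\Gamma^\ve(t)$. So $\|\nu^\ve-\bar\nu\|\le\|d-\bar\nu\|$ on $D$. For a.e.\ $t\in S$, the vector $\bar\nu(t)$ is a nonnegative combination of the active normals $\oa_i(t)$. Using the same coefficients with $a_i^\ve(t)$ shows that $\nu^\ve(t)\to\bar\nu(t)$. By dominated convergence we can fix $\ve$ with
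\begin{equation*}
\|a^\ve-\oa\|_{W^{1,2}}<\delta\quad\mbox{and}\quad\|\nu^\ve-\bar\nu\|_{L^2}<2\delta.
\end{equation*}
{\bf Step~3:} {\em Releasing the superfluous faces.} For $B\subset\{1,\ldots,m\}$, possibly empty, let $E_B$ be the measurable set of times $t\in(0,T)$ at which $\bar s_i(t)=0$ for $i\in B$, the vectors $a_i^\ve(t)$, $i\in B$, are linearly independent, and $\nu^\ve(t)$ lies in their conic hull. By Carath\'eodory's theorem these sets cover almost all of $[0,T]$.

Using Lusin's theorem, choose pairwise disjoint compact sets $Z_B\subset E_B$ such that $\nu^\ve$ is continuous on their union $Z$ and has $L^2$-norm less than $\delta$ outside $Z$. On $Z_B$ write $\nu^\ve=\sum_{i\in B}\eta_ia^\ve_i$. The coefficients are nonnegative and continuous, hence bounded. Put $\eta_i:=0$ outside $Y_i:=\bigcup_{B\ni i}Z_B$.

Let $a$ be the normalized piecewise linear interpolant of $a^\ve$ on a fine mesh, and put $\nu:=\sum_i\eta_ia_i$. If the mesh is fine enough, then $\|a-\oa\|_{W^{1,2}}<2\delta$ and $\|\nu-\bar\nu\|_{L^2}<4\delta$, and the vectors $a_i(t)$, $i\in B$, are still linearly independent on $Z_B$.

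As $r\downarrow0$, the functions $(\bar s_i(t)-rt)^+$ converge to $\bar s_i$ in $W^{1,2}$, because $\dot{\bar s}_i=0$ a.e.\ on $\{\bar s_i=0\}$. They have the correct initial value and vanish near $Y_i$. Interpolating them, we obtain Lipschitzian functions $\sigma_i\ge0$ with these two properties and with $\|\sigma-\bar s\|_{W^{1,2}}<\delta$.

Choose pairwise disjoint compact neighborhoods $O_B\subset(0,T)$ of the sets $Z_B$, so small that on $O_B$ the vectors $a_i$, $i\in B$, are linearly independent and the functions $\sigma_i$, $i\in B$, vanish. Finally put
\begin{equation*}
s_i(t):=\sigma_i(t)+\delta\,\dist\Big(t;\{0\}\cup\bigcup_{B\ni i}O_B\Big).
\end{equation*}
For $t>0$ the set $\{i\mid s_i(t)=0\}$ equals $B$ on $O_B$ and is empty elsewhere. The triple $(a,s,\nu)$ is admissible in Step~1, and $\nu$ is bounded. So \eqref{build} gives a regular process for $K=\infty$, which converges to $(\oz,\ou)$ as $\delta\downarrow0$. We record for later use that
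\begin{equation}\label{support}
\eta_i\mbox{ is bounded, and }s_i\mbox{ vanishes on a neighborhood of the support of }\eta_i.
\end{equation}
{\bf Step~4:} {\em Restoring the rate constraints.} Let $K<\infty$, and take the process $(x,a,b,\ou)$ just constructed. The excess
\begin{equation*}
e(t):=\max_i\max\big\{0,\;\|\dot a_i(t)\|-K,\;|\dot b_i(t)|-K\big\}
\end{equation*}
is bounded and tends to zero in $L^2$ as $\delta\downarrow0$. With $c:=(2+K+L)/(K-\gamma)$, solve
\begin{equation*}
\dot y=(1+\omega)g(y,\ou)-\nu,\quad y(0)=x_0,\qquad\mbox{where }\;\omega:=c\big(e+\|y-x\|\big).
\end{equation*}
The right-hand side is locally Lipschitzian in $y$ and has linear growth. Since
$\|\dot y-\dot x\|\le L\|y-x\|+\gamma\omega$, Gronwall's lemma shows that $y-x\to0$ in $W^{1,2}$ and $\omega\to0$ in $L^2$. We may assume that $\|y-x\|_\infty\le1$.

The offsets $\tilde b_i:=b_i+\la a_i,y-x\ra$ leave the slacks unchanged, and
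\begin{equation*}
|\dot{\tilde b}_i|\le K+2e+(K+L)\|y-x\|+\gamma\omega\le K(1+\omega),\qquad\|\dot a_i\|\le K+e\le K(1+\omega).
\end{equation*}
Let $\theta$ be the restriction to $[0,T]$ of the inverse of the bi-Lipschitzian function $t\mapsto\int_0^t(1+\omega)$. The composition $(y,a,\tilde b,\ou)\circ\theta$ satisfies \eqref{rate}. Its reaction $(\nu/(1+\omega))\circ\theta$ belongs to the normal cone, so it is a regular process. It converges to $(\oz,\ou)$ by Lemma~\ref{time}. \h

\medskip
Assumption (H3) was used only in Step~4. We do not know whether it can be dropped.

\section{Existence of Optimal Solutions}\label{exis}

The closure theorem identifies $(\bar P)$ as the problem that minimizing sequences of $(P)$ actually solve.

\begin{theorem}[\bf existence and absence of a gap]\label{exist}
Assume {\rm(H4)}.

{\bf(i)} Under {\rm(H5)}, problem $(\bar P)$ has an optimal solution.

{\bf(ii)} Under {\rm(H3)}, the infima of $J$ over regular, feasible, and generalized processes coincide. The optimal solutions of $(\bar P)$ are exactly the strong limits of minimizing sequences of $(P)$.
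\end{theorem}
{\bf Proof.} Constant controls generate a feasible process, so the infimum in $(\bar P)$ is finite. Let $(z^k,u^k)$ be a minimizing sequence for $(\bar P)$. By (H4), along a subsequence $z^k\to z$ weakly in $W^{1,2}$ and uniformly, and $y^k:=g(x^k,u^k)\to y$ weakly in $L^2$. The arc $z$ satisfies \eqref{con} and \eqref{rate}, and $y-\dot x\in\cN(z)$ a.e.\ by Lemma~\ref{weak}.

The function $\Lambda$ is a normal integrand, is convex in $(y,v)$, and is bounded from below by a summable function. By Ioffe's theorem \cite{iof}, the integral of such a function is sequentially lower semicontinuous under strong $L^1$ convergence of $z$ and weak $L^1$ convergence of $(y,v)$. Hence
\begin{equation*}
\int_0^T\Lambda(t,z,y,\dot z)\,dt\le\liminf_{k\to\infty}\int_0^T\ell(t,z^k,u^k,\dot z^k)\,dt<\infty.
\end{equation*}
Select measurably a minimizer $u(t)$ in the definition of $\Lambda(t,z,y,\dot z)$; see \cite[Chapter~14]{rw}. Then $(z,u)$ is a generalized process with $J[z,u]\le\liminf J[z^k,u^k]$, which proves (i). Assertion (ii) follows from Theorem~\ref{closure} and the continuity of $J$. \h

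\medskip
Thus, under (H3) and (H4), imposing the Slater condition does not change the optimal value. Whether this value is always attained in $(P)$ is decided by the following number.

\begin{definition}[\bf distance to flatness]\label{rho}
Let $\rho=\rho(w_0)\in(0,\infty]$ be the infimum of all $\tau>0$ for which there is a path $w\colon[0,\tau]\to W$ such that $w(0)=w_0$, all the components $a_i,b_i$ are Lipschitzian with constant $1$, all the polyhedra $C(w(t))$ are nonempty, and $C(w(\tau))$ is flat.
\end{definition}

We have $\rho=\infty$ if and only if $m=1$ or $n=1$. Indeed, in these cases there are no flat polyhedra. If $m,n\ge2$, one can raise the offsets until they are nonnegative, rotate the normals until $a_2=\ldots=a_m=-a_1$, and then lower the offsets to zero. This path ends at a hyperplane.

\begin{theorem}[\bf exact threshold for existence]\label{threshold}
Let $g(x,U)$ be convex for every $x$, and let $K\in(0,\infty]$. The following are equivalent:

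{\bf(a)} $KT\le\rho$.

{\bf(b)} Every generalized process is feasible.

{\bf(c)} Problem $(P)$ has an optimal solution for every cost satisfying {\rm(H4)} and {\rm(H5)}.
\end{theorem}
{\bf Proof.} Assume (a). If $K=\infty$, there are no flat polyhedra. If $K<\infty$ and $C(t)$ is flat along a generalized process, then $\rho\le Kt$, so $t=T$. In both cases $\cN=N$ for a.e.\ $t$, which gives (b). By Theorem~\ref{exist}(i), (b) implies (c).

Suppose now that $KT>\rho$. Choose a finite $K'\le K$, a path as in Definition~\ref{rho}, and $r>0$ with $\tau+2r<K'T$. Raise all the offsets by $r$, follow the path with raised offsets, and then lower them again. Performing this at speed $K'$, we reach a flat polyhedron $C_*$ at a time $t_*<T$. Keep the control constant afterwards, and call it $(\oa,\ob)$. Fix $u_0\in U$.

The polyhedra are solid until the lowering stage, during which the normals are constant. So Lemma~\ref{solid}(i) gives a trajectory $\ox\in W^{1,2}$ on $[0,t_*]$ with $u\equiv u_0$. Pick $y\in C_*\setminus\{\ox(t_*)\}$ and extend it by
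\begin{equation*}
\ox(t):=\ox(t_*)+\sin^2\big(M(t-t_*)\big)\big(y-\ox(t_*)\big),\quad t\in[t_*,T].
\end{equation*}
Take $M$ so large that $\|\dot\ox\|>\max_{u\in U}\|g(\ox,u)\|$ on a subset of $[t_*,T]$ of positive measure. In a motionless convex set the reaction is a.e.\ orthogonal to the velocity, so \eqref{SP} forces $\|\dot x\|\le\|g(x,u)\|$. Hence the arc $\oz:=(\ox,\oa,\ob)$ is not feasible for any control $u$.

On the other hand, the function $d(t):=(t-t_*)^+\big(g(\ox(t),u_0)-\dot\ox(t)\big)$ is Lipschitzian. Define $a^\ve$ by \eqref{tilt} and put $b_i^\ve:=\ob_i+\la a_i^\ve-\oa_i,\ox\ra$. These controls preserve the slacks of $\ox$. They agree with $(\oa,\ob)$ on $[0,t_*]$ and have rates $O(\ve)$ on $[t_*,T]$. For $t>t_*$ the reaction $d(t)/(t-t_*)$ belongs to $\Gamma^\ve(t)$ by \eqref{scissors}. So $(\ox,a^\ve,b^\ve,u_0)$ is feasible for small $\ve$, and its arc converges to $\oz$ in $W^{1,2}$.

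The cost with $\varphi:=0$ and $\ell:=\|v-\dot\oz(t)\|^2$ satisfies (H4) and (H5). Its infimum in $(P)$ is zero and is not attained. Thus (c) fails. \h

\medskip
Strictly below the threshold, coercivity in $\dot x$ is not needed, even though the Slater condition may fail.

\begin{proposition}[\bf velocity bound below the threshold]\label{bound}
Let $KT<\rho$. For every $R>0$ there is $c>0$ such that every feasible process with $\|x\|_\infty\le R$ satisfies $\|\dot x\|\le c$ a.e. Consequently, $(P)$ has an optimal solution under {\rm(H5)} and {\rm(H4)} with $c_0=0$, provided that the states are uniformly bounded along some minimizing sequence.
\end{proposition}
{\bf Proof.} We claim that there is $\kappa>0$ with $\dist(0;\co\{a_i(t)\mid i\in B\})\ge\kappa$ for all such processes, all $t$, and all nonempty $B\subset I(z(t))$ having at most $n$ elements.

Otherwise there are a set $B$ and attained points $(x^k,w^k)$ converging to a point $(x,a,b)$ at which $B$ is active and $0\in\co\{a_i\mid i\in B\}$. For suitable $r_k\downarrow0$, raise the offsets of $w^k$ by $r_k$. Then move to the normals $a_i$ and offsets $b_i+r_k$ along a short path that keeps $x$ in the polyhedron. Finally lower the offsets with $i\in B$ to $b_i$. At unit speed this takes time $o(1)$. The final polyhedron has active set $B$ at $x$, so it is thin. It is not a point, since the normals $a_i$, $i\in B$, span a proper subspace. Hence $\rho\le KT$, a contradiction.

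For a.e.\ $t$, Carath\'eodory's theorem gives $\nu=\sum_{i\in B}\eta_ia_i$ with $\eta_i\ge0$ and at most $n$ active indices. So $\kappa\sum\eta_i\le\|\nu\|$. Active indices satisfy $\la a_i,\dot x\ra=\dot b_i-\la\dot a_i,x\ra$ a.e. Therefore
\begin{equation*}
\|\nu\|^2=\la\nu,g(x,u)\ra-\la\nu,\dot x\ra\le\|\nu\|\big(\|g(x,u)\|+\kappa^{-1}K(1+R)\big),
\end{equation*}
which bounds $\dot x$. The minimizing sequence is then bounded in $W^{1,2}$, and the proof of Theorem~\ref{exist}(i) applies. Its limit is feasible because no flat polyhedron can be reached. \h

\begin{remark}[\bf the threshold for cones]\label{cones}
Let $2\le m\le n$ and $w_0=(a,0)$. Then $\rho=\alpha$, where
\begin{equation*}
\alpha:=\arcsin\dist\big(0;\co\{a_1,\ldots,a_m\}\big).
\end{equation*}
To see this, write the point of the hull nearest to the origin as $(\sin\alpha)e=\sum\lm_ia_i$ with $\|e\|=1$. Then $\la a_i,e\ra\ge\sin\alpha$, with equality if $\lm_i>0$. Rotations through angles smaller than $\alpha$ keep all $\la a_i,e\ra$ positive, and so keep the polyhedron solid. Conversely, rotate the normals with $\lm_i>0$ away from $e$ through the angle $\alpha$. This makes $\sum\lm_ia_i=0$. (If $\alpha=\pi/2$, rotate two normals in opposite directions.) The resulting cone is thin, and it is not a point because $m\le n$.
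\end{remark}

\section{Convergence of Discrete Approximations}\label{disc}

In this section $K=\infty$. We use the explicit scheme of \cite{ccmn1}, but without the terms and constraints that refer to a known minimizer. Put $h:=T/k$ and $t_j:=jh$. Problem $(P_k)$ is to minimize $J[z,u]$ over piecewise linear arcs with nodes $z_j=(x_j,w_j)\in\R^n\times W$ and step functions with values $u_j\in U$. The constraints are the initial condition, the inclusion $x_k\in C(w_k)$, and
\begin{equation*}
\frac{x_{j+1}-x_j}h\in g(x_j,u_j)-N\big(x_j;C(w_j)\big),\quad j=0,\ldots,k-1.
\end{equation*}
The scheme involves only the ordinary normal cone. Nevertheless its limit is the completed problem.

\begin{theorem}[\bf limit of the Euler problems]\label{euler}
Let $K=\infty$, and assume {\rm(H4)} and {\rm(H5)}. Then $\inf(P_k)\to\min(\bar P)$. If $(z^k,u^k)$ are admissible for $(P_k)$ and $J[z^k,u^k]-\inf(P_k)\to0$, then a subsequence of $\{z^k\}$ converges weakly in $W^{1,2}$ to the arc of an optimal solution of $(\bar P)$. The convergence is strong if $\Lambda-c\|v\|^2$ is convex in $(y,v)$ for some $c>0$.
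\end{theorem}
{\bf Proof.} Take a process $(z,u)$ constructed in Step~3 of the proof of Theorem~\ref{closure}, with slacks $s$ and multipliers $\eta$. Let $\eta_{ij}$ be the mean of $\eta_i$ over $[t_j,t_{j+1}]$. Let $u_j$ be a point of $U$ nearest to the mean of $u$ over this interval. The corresponding step functions converge to $\eta$ and $u$ in $L^2$. Define
\begin{equation*}
a_{ij}:=a_i(t_j),\quad x_{j+1}:=x_j+h\Big(g(x_j,u_j)-\sum_i\eta_{ij}a_{ij}\Big),\quad b_{ij}:=\la a_{ij},x_j\ra+s_i(t_j).
\end{equation*}
By \eqref{support} we have $\eta_{ij}s_i(t_j)=0$ for large $k$, so these nodes are admissible for $(P_k)$.

The discrete reactions converge in $L^2$, and hence the interpolants $x^k$ converge to $x$ in $W^{1,2}$ by Gronwall's lemma. Interpolation operators are uniformly bounded on $W^{1,2}$ and converge pointwise to the identity. Applying them to $a_i$ and $\la a_i,x^k\ra+s_i$ gives the $W^{1,2}$-convergence of the normals and offsets. Thus $\limsup\inf(P_k)\le J[z,u]$. Since such processes are dense among the generalized ones, $\limsup\inf(P_k)\le\min(\bar P)$.

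Now let $(z^k,u^k)$ be asymptotically optimal. The arcs are bounded in $W^{1,2}$, so they differ from the step functions $\zeta^k(t):=z^k(t_j)$, $t\in[t_j,t_{j+1})$, by $O(\sqrt h)$. The proof of Theorem~\ref{exist}(i) applies to any subsequence, with these $\zeta^k$ in Lemma~\ref{weak}. It gives a further subsequence whose weak limit is the arc of a generalized process with $J[z,u]\le\liminf J[z^k,u^k]$. This proves the first two assertions.

For the last one we may take $c\le c_0$. Lower semicontinuity of the integral of $\Lambda-c\|v\|^2$ and the convergence of the costs give $\limsup\|\dot z^k\|_{L^2}\le\|\dot z\|_{L^2}$. Hence the convergence is strong. \h

\section{Discontinuous Limits and Stability of Trajectories}\label{stab}

Again let $K=\infty$. In Theorem~\ref{closure} the velocities are bounded in $L^2$, and a null set of thin times has no effect. Many costs do not penalize $\dot x$. We show that a single thin time can then erase the entire past of the state.

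Throughout this section we fix $w\in W^{1,2}([0,T];W)$ with $w(0)=w_0$ and a measurable function $u\colon[0,T]\to U$. An {\em approximating sequence} is a sequence of feasible processes $(x^k,w^k,u^k)$ with $w^k\to w$ in $W^{1,2}$ and $u^k\to u$ in $L^2$. For a scalar $r$ we write $b+r:=(b_1+r,\ldots,b_m+r)$.

\begin{definition}[\bf impulsive trajectories]
A bounded measurable function $x\colon[0,T]\to\R^n$ is an {\sc impulsive trajectory} of $(w,u)$ if $x(0)=x_0$, if $x(t)\in C(t)$ for all $t$, and if on the set $S$ of solid times $x$ is locally absolutely continuous and satisfies \eqref{SP}.
\end{definition}

No relation is required between the values of $x$ on different components of $S$, or between these values and those on $D$.

\begin{theorem}[\bf all bounded limits of trajectories]\label{impulse}
Let $K=\infty$, and let $x\colon[0,T]\to\R^n$ be bounded and measurable. There is an approximating sequence with $x^k\to x$ in measure and $x^k(T)\to x(T)$ if and only if $x$ agrees a.e.\ and at $T$ with an impulsive trajectory of $(w,u)$. The approximating processes can be chosen regular.
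\end{theorem}
{\bf Proof.} We split the proof into four steps.\\[1ex]
{\bf Step~1:} {\em Necessity.} Pass to a subsequence converging a.e. Then $x(t)\in C(t)$ a.e.\ and at $T$. As $x$ is bounded and $w$ is continuous, every $C(t)$ meets a fixed ball. Consider a compact interval in $S$ at whose left endpoint $x^k$ converges. By Lemma~\ref{solid}, $x^k$ converges uniformly on it to a solution of \eqref{SP}. The relative interiors of these intervals cover $S$. Redefine $x$ on $S$ as this limit. At those $t\in D$ where $x(t)\notin C(t)$, redefine it as the element of least norm of $C(t)$. The result is an impulsive trajectory.\\[1ex]
{\bf Step~2:} {\em Processes with pauses.} Suppose that all $C(t)$ are nonempty. A {\em schedule} consists of a partition $0=t_0<\ldots<t_q=T$, a point $y_j\in C(t_j)$ for each thin node $t_j$, and numbers $r_0,\ldots,r_{q-1}\ge0$ such that $r_j>0$ unless $[t_j,t_{j+1}]\subset S$. We execute it with a clock $\theta$ that can be stopped. For $j=0,\ldots,q-1$ do the following:
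\begin{enumerate}
\item Stop the clock at $t_j$. If $t_j$ is thin, move the state along a segment to $y_j$.
\item With the clock still stopped, raise all the offsets by $r_j$ at unit speed.
\item Let the clock run from $t_j$ to $t_{j+1}$, using the control $(a(\theta),b(\theta)+r_j)$.
\item Stop the clock and lower the offsets by $r_j$ at unit speed.
\end{enumerate}
Finish with stage~1 at $t_q=T$. Throughout we use the control $u\circ\theta$. In stages 2--4 the state follows \eqref{SP}, which is possible by Lemma~\ref{solid}(i).

Give the motions in stage~1 a total duration of at most $\sum r_j$. Then the pauses last $\sigma\le3\sum r_j$ in all. When $\sigma<T$, let the running clock have slope $T/(T-\sigma)$. We obtain a generalized process on $[0,T]$, whose state we denote by $\xi$.

Its polyhedral control is $w\circ\theta$, with the offsets raised by a function $r(\cdot)$ such that $r(0)=0$ and $\int\dot r^2=2\sum r_j$. By Lemma~\ref{time}, the controls converge to $(w,u)$ in $W^{1,2}\times L^2$ whenever $\sum r_j\to0$.

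Now let $x$ be an impulsive trajectory. In view of Theorem~\ref{closure}, it remains to find schedules for which $\xi$ approximates $x$. Fix a small $\ve>0$. Below, $c$ denotes constants that depend only on $g$, $U$, $T$, and $\sup\|x\|$. Our choices will give $\sum r_j\le c\ve$.\\[1ex]
{\bf Step~3:} {\em Scheduling the solid times.} Choose finitely many components of $S$, say $l$ of them, that cover $S$ up to measure $\ve$. Include the one containing $0$ and, if $T\in S$, the one containing $T$. Put $r:=\ve/l$.

Consider a chosen component with left endpoint $\tau\in D$. Let $y\in C(\tau)$ be a cluster point of $x(t)$ as $t\downarrow\tau$. Choose $\tau'$ in the interior of the component so that
\begin{equation*}
\tau'-\tau<r,\qquad\|x(\tau')-y\|<r,\qquad y\in C\big(a(t),b(t)+r\big)\;\mbox{ on }[\tau,\tau'].
\end{equation*}
Assign the point $y$ to the node $\tau$ and the number $r$ to the interval $[\tau,\tau']$. Apply \eqref{comp} with the constant selection $y$ in stages 2 and 3, and with the constant selection $x(\tau')$ in stage~4. It shows that after these stages the state is within $cr$ of $x(\tau')$.

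Next assign the number $0$ to a compact interval $[\tau',\tau'']$ that covers the rest of the component up to measure $r$. Take $\tau''=T$ if $T$ belongs to the component. For the component containing $0$ we use only this second interval, with $\tau'=0$. While the clock is in $[\tau',\tau'']$, the function $x\circ\theta$ is swept by the same sets as $\xi$, with its perturbation multiplied by $T/(T-\sigma)$. Hence \eqref{comp} gives $\|\xi-x\circ\theta\|\le c(r+\sigma)$ there.\\[1ex]
{\bf Step~4:} {\em Scheduling the thin times.} Almost every $\tau\in D$ is a Lebesgue point of $x$ and a point of differentiability of $w$. Fix such a $\tau$, put $y:=x(\tau)$, and let $I$ be the active set at $y$. We claim that the system
\begin{equation}\label{lin}
\la a_i(\tau),v\ra\le\dot b_i(\tau)-\la\dot a_i(\tau),y\ra,\quad i\in I,
\end{equation}
has a solution $v$. Let $\lm_i\ge0$ and $\sum_{i\in I}\lm_ia_i(\tau)=0$. Then $\sum_{i\in I}\lm_ib_i(\tau)=0$, and the inclusion $x(t)\in C(t)$ gives
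\begin{equation*}
\sum_{i\in I}\lm_i\big(b_i(t)-b_i(\tau)-\la a_i(t)-a_i(\tau),x(t)\ra\big)\ge0.
\end{equation*}
Divide by $t-\tau$ and let $t\downarrow\tau$ along a sequence on which $x(t)\to y$. We get $\sum_{i\in I}\lm_i(\dot b_i(\tau)-\la\dot a_i(\tau),y\ra)\ge0$, and the claim follows from Farkas' lemma.

By \eqref{lin}, the line $p(t):=y+(t-\tau)v$ violates the inequalities of $C(t)$ by $o(t-\tau)$ as $t\downarrow\tau$. So for all small $h>0$,
\begin{equation*}
p(t)\in C\big(a(t),b(t)+\ve h\big)\;\mbox{ on }[\tau,\tau+h],\qquad h(1+\|v\|)\le\ve,\qquad\int_\tau^{\tau+h}\|x-y\|\,dt\le\ve h.
\end{equation*}
The intervals of Step~3 form a compact set that meets $D$ in finitely many points. By Vitali's covering theorem, finitely many disjoint intervals $[\tau,\tau+h]$ of the present kind avoid that set and cover $D$ up to measure $\ve$. Assign to each of them the point $y$ and the number $\ve h$. Estimate \eqref{comp}, first with the selection $y$ and then with $p\circ\theta$, gives $\|\xi-y\|\le c\ve$ while the clock runs through the interval.

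Assign positive numbers with sum at most $\ve$ to the remaining intervals of the partition. Assign $y_j:=x(t_j)$ to the remaining thin nodes, including $T$ if it is thin. Then $\sum r_j\le(2+T)\ve$. The behavior of $\xi$ on the remaining intervals does not affect the above estimates, since each of them starts at time $0$ or from a reset at a thin node.

Thus $\xi-x\circ\theta$ has $L^1$-norm at most $c\ve$ outside a set of measure at most $c\ve$. Also $\|\xi(T)-x(T)\|\le c\ve$. By Lemma~\ref{time}, $x\circ\theta\to x$ in $L^2$ as $\ve\downarrow0$, which completes the proof. \h

\medskip
The Slater condition is sufficient for stability of trajectories \cite{hjm}. We now give a necessary and sufficient condition. Approximating sequences exist whenever all $C(t)$ are nonempty, as the offsets $b(t)+t/k$ show.

\begin{theorem}[\bf characterization of stability]\label{stable}
Let $K=\infty$, and let all $C(t)$ be nonempty. The trajectories $x^k$ converge uniformly on $[0,T]$ for every approximating sequence if and only if no polyhedron $C(t)$, $t\in[0,T]$, is flat. In that case the limit does not depend on the sequence.
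\end{theorem}
{\bf Proof.} Suppose that no $C(t)$ is flat, and fix $\ve>0$. If $\tau\in D$, then $C(\tau)=\{y\}$ for some $y$. Hence $\max_i\la a_i(\tau),e\ra$ is bounded away from zero on unit vectors $e$. It follows that the polyhedra $C(w')$ are uniformly bounded for $w'$ near $w(\tau)$. By closedness they lie in $\B(y,\ve)$ when $w'$ is close enough.

By compactness, $D$ has a neighborhood $O$ in $[0,T]$, consisting of finitely many closed intervals, on which $x^k$ is uniformly bounded and $\|x^k-x^l\|\le2\ve$ for large $k,l$. The closure of $[0,T]\setminus O$ consists of finitely many compact intervals in $S$. Each of them starts at $0$ or at a point of $O$. Lemma~\ref{solid}(ii) gives $\limsup\|x^k-x^l\|_\infty\le2\ve e^{LT}$, so $\{x^k\}$ converges uniformly. Interlacing two sequences shows that the limit is unique.

Conversely, let $C(\tau)$ be flat. Execute a schedule with the nodes $0,\tau,T$ and positive numbers $r_j\to0$. In stage~1 at $\tau$, let the state pass through two fixed distinct points of $C(\tau)$. The resulting generalized trajectories are not equicontinuous. By Theorem~\ref{closure}, the same is true for some approximating sequence, which therefore does not converge uniformly. \h

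\section{Optimality Conditions at Thin Times}\label{opt}

As in \cite{ccmn1}, an {\em intermediate local minimizer} is a local minimizer in the norm of $W^{1,2}\times L^2$. The conditions of \cite[Theorem~7.2]{ccmn1} require a certain adjoint vector to be orthogonal to the normals that push. The closure theorem supplies additional variations at thin times, and they force the analogous vector to vanish. We state only the conditions that come from varying the reaction. Let $\bar A(t)$ be the matrix with rows $\oa_i(t)$.

\begin{theorem}[\bf necessary conditions without the Slater condition]\label{nec}
Let $K=\infty$, and assume {\rm(H4)}. Every intermediate local minimizer of $(P)$ is one of $(\bar P)$.

Suppose in addition that $\varphi$, $g(\cdot,u)$, and $\ell(t,\cdot,u,\cdot)$ are ${\cal C}^1$-smooth, and that $\|\nabla_z\ell\|+\|\nabla_v\ell\|^2\le c_R\|v\|^2+\beta_R(t)$ for $\|z\|\le R$. Let $(\oz,\ou)$ be an intermediate local minimizer of $(\bar P)$ with reaction $\bar\nu$. Evaluating all derivatives along it, put
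\begin{equation*}
\pi:=\nabla_{\dot x}\ell+\bar A^*\nabla_{\dot b}\ell,\qquad q:=\nabla_x\ell+\bar A^*\nabla_b\ell+\dot{\bar A}^*\nabla_{\dot b}\ell,
\end{equation*}
and let $p$ be the absolutely continuous solution of
\begin{equation*}
\dot p=q+\nabla_xg^*(\pi-p),\qquad p(T)=-\nabla\varphi\big(\ox(T)\big).
\end{equation*}
Then for a.e.\ $t$ we have $\la p-\pi,\bar\nu\ra=0$ and $\la p-\pi,\oa_i\ra\ge0$ for all active $i$. Moreover,
\begin{equation}\label{thin}
p(t)=\pi(t)\quad\mbox{at a.e.\ thin time }t.
\end{equation}
\end{theorem}
{\bf Proof.} By Theorem~\ref{closure}, a generalized process in an open ball of $W^{1,2}\times L^2$ is a limit of feasible processes in that ball. Together with the continuity of $J$, this gives the first assertion.

Take $\mu\in L^2$ such that $\bar\nu+\ve\mu\in\cN(\oz)$ a.e.\ for $0\le\ve\le1$. Let $x^\ve$ solve $\dot x=g(x,\ou)-\bar\nu-\ve\mu$ with $x(0)=x_0$, and put $b^\ve:=\ob+\bar A(x^\ve-\ox)$. The normals and slacks are unchanged. By Lemma~\ref{FJ} so is the completed cone, and hence $(x^\ve,\oa,b^\ve,\ou)$ is a generalized process.

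The quotients $(x^\ve-\ox)/\ve$ converge in $W^{1,2}$ to the solution of $\dot\xi=\nabla_xg\,\xi-\mu$, $\xi(0)=0$. The growth conditions make $J[\cdot,\ou]$ continuously differentiable on $W^{1,2}$, and they give $\pi\in L^2$ and $q\in L^1$. Differentiating at $\ve=0$ and integrating by parts, we get
\begin{equation*}
0\le\la\nabla\varphi(\ox(T)),\xi(T)\ra+\int_0^T\big(\la q,\xi\ra+\la\pi,\dot\xi\ra\big)\,dt=\int_0^T\la p-\pi,\mu\ra\,dt.
\end{equation*}
Let $\mu(t)$ be the projection of $\pi(t)-p(t)$ onto $\cN(\oz(t))$. The last integral then equals $-\|\mu\|^2_{L^2}$, so $\mu=0$. This means that $\la p-\pi,\cdot\ra\ge0$ on $\cN(\oz(t))$ for a.e.\ $t$. It gives the inequalities for the active normals. It also gives \eqref{thin}, since $\cN=\R^n$ at thin times. The choice $\mu:=-\bar\nu$ yields $\la p-\pi,\bar\nu\ra=0$. \h

\section{Illustration: A Quadratic Problem Without a Solution}\label{exam}

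The cost in the proof of Theorem~\ref{threshold} was built around a prescribed arc. Here we show that existence also fails for the plain kinetic energy. Let $U$ be a singleton and take
\begin{equation*}
\left\{\begin{array}{l}
n=m=2,\quad T=1,\quad 1<K\le\infty,\quad g\equiv(1,0),\quad\varphi=0,\quad\ell=\|\dot x\|^2+\|\dot a\|^2+\|\dot b\|^2,\\[1ex]
x_0=0,\quad b(0)=0,\quad a_{1}(0)=(-\sin\alpha_0,\cos\alpha_0),\quad a_{2}(0)=(-\sin\alpha_0,-\cos\alpha_0),
\end{array}\right.
\end{equation*}
where $0<\alpha_0\le1/3$. Assumptions (H1)--(H5) hold. The initial polyhedron is a wedge of half-angle $\alpha_0$ that opens in the direction of $g$. By Remark~\ref{cones}, $\rho=\alpha_0$.

For any generalized process, write the polar angles of $a_1$ and $a_2$ as $\psi\pm(\pi/2+\alpha)$, where $\alpha,\psi\in W^{1,2}$, $\alpha(0)=\alpha_0$, and $\psi(0)=0$. Then $\|\dot a\|^2=2\dot\alpha^2+2\dot\psi^2$.

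\begin{proposition}[\bf nonattainment for the kinetic energy]\label{example}
Put $\bar\tau:=\sqrt2\,\alpha_0$. The only optimal solution of $(\bar P)$ is given by
\begin{equation}\label{sol}
\alpha(t)=\alpha_0(1-t/\bar\tau)^+,\qquad\psi\equiv0,\qquad b\equiv0,\qquad x(t)=\big(\min\{t,\bar\tau\},0\big).
\end{equation}
The infimum in $(P)$ equals $2\sqrt2\,\alpha_0$ and is not attained.
\end{proposition}
{\bf Proof.} In \eqref{sol} the state drifts inside the closing wedge until $\bar\tau$. After that the polyhedron is the horizontal axis and nothing moves. This is a generalized process with cost $\bar\tau+2\alpha_0^2/\bar\tau=2\sqrt2\,\alpha_0<1$.

Now take any generalized process. Let $\tau$ be the first time at which $\alpha\in\{0,\pi\}$, and put $\tau:=1$ if there is none. For $t<\tau$ the vector $e:=(\cos\psi,\sin\psi)$ satisfies $\la a_i,e\ra=-\sin\alpha<0$. So the polyhedron is solid, and the sweeping law gives $\la\dot x,e\ra\ge\cos\psi$. Hence $\|\dot x\|^2\ge1-\psi^2$. Since $\int_0^\tau\psi^2\le\frac12\int_0^\tau\dot\psi^2$, we obtain
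\begin{equation*}
J\ge\tau+2\int_0^\tau\dot\alpha^2\,dt+\frac32\int_0^\tau\dot\psi^2\,dt+\int_0^\tau\|\dot b\|^2\,dt+\int_\tau^1\|\dot z\|^2\,dt.
\end{equation*}
If $\tau=1$, then $J\ge1$. Otherwise $|\alpha(\tau)-\alpha_0|\ge\alpha_0$, and
\begin{equation*}
J\ge\tau+2\alpha_0^2/\tau\ge2\sqrt2\,\alpha_0.
\end{equation*}
Equality forces $\tau=\bar\tau$ and $\dot z=0$ after $\tau$. Before $\tau$ it forces $\psi=0$, $b=0$, a linear decrease of $\alpha$ to zero, and $\|\dot x\|=1\le\la\dot x,e\ra$. This is \eqref{sol}.

After $\bar\tau$ the reaction in \eqref{sol} is $(1,0)$, while the normal cone is vertical. So \eqref{sol} is not feasible. By Theorem~\ref{exist}(ii) the infima of $(P)$ and $(\bar P)$ agree, which completes the proof. \h

\medskip
In this example $p\equiv0$ and $\pi=2\dot x$. Condition \eqref{thin} thus says that the state rests as soon as the wedge has closed. Nearly optimal feasible processes hold the state by turning the faces slightly past the parallel position.

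\begin{remark}
Take $K=2$. By Theorem~\ref{closure}, this problem has a strongly convergent minimizing sequence of regular processes. Its control rates are uniformly bounded, and each member satisfies the Slater condition. The integrand is smooth, autonomous, and strongly convex in the velocities. Consequently, the existence result of \cite[Theorem~3.1]{ccmn1} cannot be read as requiring the Slater condition only for each member of the minimizing sequence. Its proof needs that condition for the limit as well. Theorem~\ref{threshold} replaces this requirement by the inequality $KT\le\rho$, which involves only the given data.
\end{remark}

\end{document}
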